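# A Short Proof of the Spectral Gap Error Bounds for CUR Decomposition and the Nyström Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spectral gap error bounds of Anderson, Du, Mahoney, Melgaard, Wu and Gu control the singular values of a CUR approximation and the error of its rank-$k$ truncation. We give a short, self-contained proof of these bounds. It requires that the sketches have full rank on the leading singular subspaces, a condition that is implicit in the original statements and cannot be dropped. The singular value bound comes from evaluating the matrix on one pair of test vectors. The Frobenius and spectral norm bounds then follow from it, with the Eckart–Young theorem as the only quoted result. The same argument slightly improves the additive error term for CUR, and halves it for the modified Nyström approximation of a positive semi-definite matrix.

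## 1 Introduction

A CUR decomposition approximates a data matrix $A$ using a matrix $C$ of its columns and a matrix $R$ of its rows [3, 7]. With the best choice of middle factor, the approximation is $\widetilde A=C(C^\dagger AR^\dagger)R$. When $A$ is positive semi-definite and $R=C^T$, this is the modified Nyström method [10].

Much of the literature bounds the error by a multiple of the optimal rank-$k$ error [2, 3, 10]. Anderson et al. [1] gave bounds that improve as the spectrum of $A$ decays. Their main results are a lower bound on the leading singular values of $\widetilde A$ [1, Theorem 3] and the estimates [1, Theorem 4]

$$\|A-\widetilde A_k\|_\xi^2\le\|A-A_k\|_\xi^2+k(\mathcal C_\Omega+\mathcal C_\Psi)^2\sigma_{p+1}^2,\qquad \xi\in\{2,F\}.$$

Here $p\ge k$ is an oversampling parameter, and $\mathcal C_\Omega,\mathcal C_\Psi$ measure the quality of the column and row sketches. Both results need the rank condition (2) below.

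The closest earlier work is Gu's analysis of subspace iteration [5], which covers the one-sided approximation $CC^\dagger A$. To bound singular values, Gu constructs a special basis for the range of $C$ and studies its $3\times3$ block QR factorization. To bound the error, he uses a second argument, based on a restricted best approximation problem, and passes to the spectral norm through Weyl's inequalities. Saibaba [9, Theorem 9] reproves the one-sided singular value bound for $p=k$, using Cauchy interlacing and inequalities for singular values of products.

We prove the two-sided theorems with less machinery than these arguments use for the one-sided case. There are two simplifications. First, each singular value is bounded by one scalar, $x^TAy$, for a suitable $x$ in the column space of $C$ and $y$ in the row space of $R$. No bases for these spaces are constructed, and no interlacing or perturbation theorem is needed. Second, the error bounds need no analysis of their own. The excess Frobenius error equals the total loss in the $k$ leading squared singular values, and the first bound already controls this loss.

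Several ingredients are known. Multiplying $C$ by $\Omega_1^\dagger\Sigma_1^{-1}$ is the device of Halko, Martinsson and Tropp [6] and of Gu [5, Section 4.1]. The dimension count that selects our test vectors is the one behind the Courant–Fischer theorem. Obtaining Frobenius bounds from per-vector guarantees is familiar for one-sided projections; see Musco and Musco [8]. The passage from the Frobenius to the spectral norm is Gu's reverse Eckart–Young inequality [5, Theorem 3.4], which we reprove in two lines.

The proceedings text of [1] states its theorems without proof, and we know of no later proof of the two-sided bounds. We did not have access to the authors' own arguments, so our comparison is with [5, 9], and some overlap with their proofs is possible.

## 2 Preliminaries

In this section we fix notation, following [1], and state the one result that we quote.

### 2.1 Notation

Let $A\in\mathbb R^{m\times n}$ have rank $\rho$ and singular values $\sigma_1\ge\dots\ge\sigma_\rho>0$, and set $\sigma_i=0$ for $i>\rho$. Fix integers $1\le k\le p\le\rho$. Split the thin SVD of $A$ after its $p$-th term:

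$$A=U_1\Sigma_1V_1^T+U_2\Sigma_2V_2^T,\qquad \Sigma_1=\operatorname{diag}(\sigma_1,\dots,\sigma_p).$$

Thus $\|\Sigma_2\|_2=\sigma_{p+1}$, and the second term is absent if $p=\rho$. For $j\le p$, put $\tau_j=\sigma_{p+1}/\sigma_j\le1$. We write $M_k$ for a rank-$k$ truncated SVD of a matrix $M$, with ties broken arbitrarily. Vector norms are Euclidean.

### 2.2 The Sketching Model

Let $\Pi_c\in\mathbb R^{n\times c}$ and $\Pi_r\in\mathbb R^{m\times r}$ be sketching matrices, such as column and row selectors. Define

$$C=A\Pi_c,\qquad R=\Pi_r^TA,\qquad \widetilde A=CC^\dagger AR^\dagger R,$$

and fix an SVD $\widetilde A=\sum_i\tilde\sigma_i\tilde u_i\tilde v_i^T$ with $\tilde\sigma_1\ge\tilde\sigma_2\ge\cdots$. Since $CC^\dagger$ and $R^\dagger R$ are the orthogonal projectors onto the ranges of $C$ and $R^T$,

$$x^T\widetilde Ay=x^TAy\qquad\text{for all }x\in\operatorname{range}(C),\ y\in\operatorname{range}(R^T).\tag{1}$$

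For $i=1,2$, let $\Omega_i=V_i^T\Pi_c$ and $\Psi_i=U_i^T\Pi_r$, so that

$$C=U_1\Sigma_1\Omega_1+U_2\Sigma_2\Omega_2,\qquad R^T=V_1\Sigma_1\Psi_1+V_2\Sigma_2\Psi_2.$$

The rank condition is

$$\operatorname{rank}\Omega_1=\operatorname{rank}\Psi_1=p,\qquad\text{equivalently}\qquad\Omega_1\Omega_1^\dagger=\Psi_1\Psi_1^\dagger=I_p.\tag{2}$$

It is explicit in [5, 9] and tacit in [1]. Section 3.2 shows that the bounds are false without it. Finally, let $\mathcal C_\Omega$ and $\mathcal C_\Psi$ be any numbers with

$$\mathcal C_\Omega\ge\|\Omega_2\Omega_1^\dagger\|_2,\qquad \mathcal C_\Psi\ge\|\Psi_2\Psi_1^\dagger\|_2.$$

### 2.3 Notion of Optimality

**Theorem 1 (Eckart–Young [4]).** *If $B\in\mathbb R^{m\times n}$ has rank at most $\ell$, then $\|A-B\|_F^2\ge\sum_{j>\ell}\sigma_j^2$.*

## 3 Theoretical Results

In this section we state the bounds and discuss their sharpness. The proofs are in Section 4.

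### 3.1 Spectral Gap Error Bounds

**Singular Value Bound.** The first result is Theorem 3 of [1].

**Theorem 2.** *Assume (2). For $1\le j\le k$,*

$$\tilde\sigma_j\ge\frac{\sigma_j\,(1-\tau_j^3\,\mathcal C_\Omega\mathcal C_\Psi)}{\sqrt{1+\tau_j^2\mathcal C_\Omega^2}\,\sqrt{1+\tau_j^2\mathcal C_\Psi^2}}.$$

**Error Norm Bounds.** The second result contains Theorem 4 of [1].

**Theorem 3.** *Assume (2). Then*

$$\|A-\widetilde A_k\|_F^2\le\sum_{j>k}\sigma_j^2+\Delta,\qquad \|A-\widetilde A_k\|_2^2\le\sigma_{k+1}^2+\Delta,$$

*where*

$$\Delta=\sigma_{p+1}^2\sum_{j=1}^k\left(\mathcal C_\Omega^2+\mathcal C_\Psi^2+2\tau_j\,\mathcal C_\Omega\mathcal C_\Psi\right)\le k(\mathcal C_\Omega+\mathcal C_\Psi)^2\sigma_{p+1}^2.$$

**The Nyström Method.** For positive semi-definite matrices, the additive term in [1] is $4k\,\mathcal C_\Omega^2\sigma_{p+1}^2$. Our proof gives half of this.

**Corollary 4.** *Let $A$ be symmetric positive semi-definite, let $\Pi_r=\Pi_c$, and assume $\operatorname{rank}\Omega_1=p$. Then $\tilde\sigma_j\ge\sigma_j/(1+\tau_j^2\mathcal C_\Omega^2)$ for $1\le j\le k$, and both error bounds of Theorem 3 hold with $\Delta$ replaced by $2k\,\mathcal C_\Omega^2\sigma_{p+1}^2$.*

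### 3.2 Discussion

Taking $\Pi_r=I_m$ gives $\widetilde A=CC^\dagger A$ and allows $\mathcal C_\Psi=0$, so the one-sided approximation is a special case. Theorems 5–7 of [1] concern the values of $\mathcal C_\Omega$ and $\mathcal C_\Psi$ for particular selection rules. They are separate from the structural bounds, and we do not revisit them.

*The rank condition cannot be dropped.* Let $A=\operatorname{diag}(3,2,1)$ and $k=p=1$, and select the last two columns and the last two rows. Then $\Omega_1=\Psi_1=0$, so $\mathcal C_\Omega=\mathcal C_\Psi=0$ is allowed. However, $\widetilde A=\operatorname{diag}(0,2,1)$. Hence $\tilde\sigma_1=2<\sigma_1$ and $A-\widetilde A_1=\operatorname{diag}(3,0,1)$, and all three bounds fail.

*Sharpness for general sketching matrices.* For $0<\tau<1$ and $a,b>0$, take

$$A=\begin{pmatrix}I_p&0\\0&\tau I_p\end{pmatrix},\qquad \Pi_c=\begin{pmatrix}I_p\\aI_p\end{pmatrix},\qquad \Pi_r=\begin{pmatrix}I_p\\-bI_p\end{pmatrix},$$

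with $\mathcal C_\Omega=a$ and $\mathcal C_\Psi=b$. (Zero columns can be appended to obtain $p<\min(c,r)$, as in [1].) The matrices $C/\sqrt{1+\tau^2a^2}$ and $R^T/\sqrt{1+\tau^2b^2}$ have orthonormal columns, and $C^TAR^T=(1-\tau^3ab)I_p$. Therefore

$$\tilde\sigma_j=\frac{|1-\tau^3ab|}{\sqrt{1+\tau^2a^2}\,\sqrt{1+\tau^2b^2}},\qquad j\le p.$$

For this family, Theorem 2 is an equality whenever its right side is nonnegative. By identity (5) below, the excess squared Frobenius error is $k(1-\tilde\sigma_1^2)$, and its ratio to $\Delta$ tends to $1$ as $a,b\to0$ with $\tau$ fixed. We make no sharpness claim for the spectral norm bound.

## 4 Proofs

### 4.1 Proof of Theorem 2

For a vector $z\in\mathbb R^p$ supported on its first $j$ coordinates, use (2) to write

$$\begin{aligned}
x&:=C\,\Omega_1^\dagger\Sigma_1^{-1}z=U_1z+U_2f,&\qquad f&:=\Sigma_2\Omega_2\Omega_1^\dagger\Sigma_1^{-1}z,\\
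y&:=R^T\Psi_1^\dagger\Sigma_1^{-1}z=V_1z+V_2g,&\qquad g&:=\Sigma_2\Psi_2\Psi_1^\dagger\Sigma_1^{-1}z.
\end{aligned}$$

Requiring $y\perp\tilde v_1,\dots,\tilde v_{j-1}$ places $j-1$ homogeneous linear conditions on the $j$ free entries of $z$. Choose a unit vector $z$ that satisfies them. Then $\|\widetilde Ay\|\le\tilde\sigma_j\|y\|$, and (1) gives

$$\tilde\sigma_j\,\|x\|\,\|y\|\ \ge\ x^T\widetilde Ay\ =\ x^TAy\ =\ z^T\Sigma_1z+f^T\Sigma_2\,g.\tag{3}$$

The support of $z$ gives $z^T\Sigma_1z\ge\sigma_j$ and $\|\Sigma_1^{-1}z\|\le1/\sigma_j$. Hence $\|f\|\le\tau_j\mathcal C_\Omega$ and $\|g\|\le\tau_j\mathcal C_\Psi$. The right side of (3) is therefore at least

$$\sigma_j-\sigma_{p+1}\tau_j^2\,\mathcal C_\Omega\mathcal C_\Psi=\sigma_j(1-\tau_j^3\,\mathcal C_\Omega\mathcal C_\Psi).$$

On the left side, $\|x\|^2=1+\|f\|^2\le1+\tau_j^2\mathcal C_\Omega^2$ and $\|y\|^2=1+\|g\|^2\le1+\tau_j^2\mathcal C_\Psi^2$. ∎

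### 4.2 Proof of Theorem 3

*Loss in one singular value.* Fix $j\le k$, and put $\alpha=\tau_j^2\mathcal C_\Omega^2$, $\beta=\tau_j^2\mathcal C_\Psi^2$ and $\gamma=2\tau_j^3\mathcal C_\Omega\mathcal C_\Psi$. If $\alpha+\beta+\gamma<1$, the bound in Theorem 2 is positive, and squaring it gives

$$\frac{\tilde\sigma_j^2}{\sigma_j^2}\ge\frac{(1-\gamma/2)^2}{(1+\alpha)(1+\beta)}\ge(1-\alpha)(1-\beta)(1-\gamma)\ge1-\alpha-\beta-\gamma.$$

If $\alpha+\beta+\gamma\ge1$, the inequality between the two ends is trivial. Multiplying by $\sigma_j^2$ and summing over $j$, we obtain

$$\sum_{j=1}^k(\sigma_j^2-\tilde\sigma_j^2)\le\Delta.\tag{4}$$

*Frobenius norm.* If $\tilde\sigma_j>0$, then $\tilde u_j\in\operatorname{range}(C)$ and $\tilde v_j\in\operatorname{range}(R^T)$, so (1) gives $\tilde u_j^TA\tilde v_j=\tilde\sigma_j$. Expanding the square,

$$\|A-\widetilde A_k\|_F^2=\|A\|_F^2-2\sum_{j=1}^k\tilde\sigma_j\,\tilde u_j^TA\tilde v_j+\sum_{j=1}^k\tilde\sigma_j^2=\sum_{j>k}\sigma_j^2+\sum_{j=1}^k(\sigma_j^2-\tilde\sigma_j^2).\tag{5}$$

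With (4), this is the Frobenius bound.

*Spectral norm.* Let $E=A-\widetilde A_k$, and let $E_1$ be its rank-one truncated SVD. Since $\widetilde A_k+E_1$ has rank at most $k+1$, Theorem 1 gives

$$\sum_{j>k+1}\sigma_j^2\le\|E-E_1\|_F^2=\|E\|_F^2-\|E\|_2^2.$$

Inserting the Frobenius bound yields $\|E\|_2^2\le\sigma_{k+1}^2+\Delta$. The stated upper bound on $\Delta$ holds because $\tau_j\le1$. ∎

### 4.3 Proof of Corollary 4

Here $U_i=V_i$ and $\Psi_i=\Omega_i$, so $g=f$ in (3), and the term $f^T\Sigma_2g$ is nonnegative. Thus $\tilde\sigma_j(1+\tau_j^2\mathcal C_\Omega^2)\ge\sigma_j$. Since $(1+\alpha)^{-2}\ge1-2\alpha$ for $\alpha\ge0$, it follows that $\sigma_j^2-\tilde\sigma_j^2\le2\,\mathcal C_\Omega^2\sigma_{p+1}^2$. So (4) holds with $2k\,\mathcal C_\Omega^2\sigma_{p+1}^2$ in place of $\Delta$, and the rest of Section 4.2 applies unchanged. ∎

## 5 Conclusion

Under the rank condition (2), all three spectral gap error bounds of [1] follow from the single inequality (3). Its cross term $f^T\Sigma_2g$ accounts for the interaction between the row and column sketches. Bounding the size of this term gives the refined CUR estimate, and using its sign gives the improved Nyström estimate.
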